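\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{\bf Existence and non-existence of optimal feedback laws\\ in Brockett's minimum attention problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brockett's minimum attention problem is studied for the Liouville equation on $\R^d$ with the fully actuated drift $a_0(t,x)+u(t,x)$. The cost consists of tracking and terminal terms, which are linear in the density, and of the square of a space-time $H^1$ norm of the feedback law $u$. No parametric form and no a priori bound are imposed on $u$. The data are smooth, $a_0$ is Lipschitz, the potentials are non-negative and the initial density has compact support.

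It is proved that a Lipschitz optimal feedback law exists for all such data if and only if $d=1$. In one dimension no smallness or convexity is needed, and every minimiser is $C^\infty$, even when all $H^1$ controls are admitted. In every dimension $d\geq2$, for quadratic potentials centred at a sufficiently distant target, there is no Lipschitz minimiser, and the $L^2$ norm of the density diverges along every minimising sequence.
\end{abstract}

\section{Introduction}

In \cite{Br97,Br07,Br12}, R.W. Brockett proposed to measure the effort of implementing a feedback law $u(t,x)$ by its \emph{attention}, the integral of $|\partial_tu|^2+|\nabla u|^2$ over time and state space. The two terms put a price on open-loop and on closed-loop action, so that the balance between the two becomes the outcome of an optimisation. Since the attention involves all states at once, the performance of the system is averaged over an ensemble of initial conditions. This leads to an optimal control problem for the Liouville equation.

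The first question about this problem is whether it has a solution. Bartsch, Borz\`i, Fanelli and Roy \cite{BBFR} proved existence and derived optimality systems for laws of the form $u_1(t)+x\circ u_2(t)$, where $\circ$ is the componentwise product; see \cite{BBFR2} for the numerical analysis. Lee and Park \cite{LP} considered laws that are affine in the state, and pointed to the lack of an existence theory for general laws as a main difficulty in using Brockett's criterion. For related costs, existence is also known when a Lipschitz bound is imposed on the controls \cite{FS}, or when the equation contains a non-degenerate diffusion \cite{KB,Lee}. Each of these assumptions prevents the density from concentrating. The attention alone does not. It gives no $L^\infty$ bound on $\dive u$, as required by the DiPerna--Lions theory \cite{DL}, and in every dimension a law of finite attention can send a set of positive measure to a point.

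Here we decide the existence question for fully actuated systems with general feedback laws and smooth data. The answer depends on the dimension $d$ of the state space. For $d=1$ an optimal law always exists and is smooth: the ensemble could be collapsed or torn apart at finite cost, but it is never optimal to do so. For $d\geq2$ the problem has no Lipschitz solution already for Brockett's quadratic potentials, as soon as the target is far enough from the initial ensemble.

The closest earlier results concern geodesics on diffeomorphism groups, where the action has no term in $\partial_tu$. Di Marino, Natale, Tahraoui and Vialard \cite{DNTV} proved that the one-dimensional $H^1$ action has minimisers among monotone, possibly discontinuous, flows, and that smooth geodesics are minimising for short times. Our relaxed problem uses their idea of a monotone flow whose gaps are filled in. Gallou\"et, Natale and Vialard \cite{GNV} found end points on a two-dimensional torus for which the $H(\dive)$ action has no smooth minimiser, by means of flows that collapse small cells. That such a collapse has bounded cost goes back to \cite{Len,KLMP}, see also \cite{BM}. Squeezing a set in order to transport it cheaply is an idea we take from \cite{JM}. The term in $\partial_tu$ changes the problem in an essential way. It couples different times through an elliptic equation, and it makes the compression of a moving cell depend on the speed of that cell. The new ingredients below are a regularity theory in flow tubes, an estimate that propagates regularity across the flow lines, and a De Giorgi iteration that limits the speed of minimising sequences.

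\medbreak
The paper is organised as follows. Section \ref{s:form} contains the formulation of the problem and the main statements. Section \ref{s:one} treats the case $d=1$, and Section \ref{s:high} the case $d\geq2$. An explicit construction is postponed to the appendix.

\subsubsection*{Notation}
We fix $T>0$ and set $Q=[0,T]\times\R^d$. Subsets of $Q$ carry the relative topology, so a function in $C^\infty_c(Q)$ need not vanish at $t=0$ or $t=T$. We write $D=(\partial_t,\nabla)$ for the space-time gradient and $\Delta_{t,x}$ for the space-time Laplacian. Subscripts $t$ and $x$ denote partial derivatives. The closed ball of radius $R$ about the origin is $B_R$, and $\langle x\rangle=(1+|x|^2)^{1/2}$. The letter $C$ denotes constants that may change from line to line, and $O(g)$ is a quantity bounded in modulus by $Cg$.

\section{Problem formulation and overview of the results}\label{s:form}

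\subsection{The Liouville equation with a feedback control}

We consider the initial-value problem
\begin{equation}\label{eq:L}
\partial_t\rho+\dive(v\rho)=0,\qquad \rho_{|t=0}=\rho_0,\qquad v(t,x)=a_0(t,x)+u(t,x),
\end{equation}
with controls in the space
\[
U_{ad}:=H^1(Q;\R^d)\cap W^{1,\infty}(Q;\R^d).
\]
The Lipschitz constant of $u$ is not restricted. If $X(t,y)$ is the flow of $v$ and $J=\det\nabla_yX$, the solution is given by $\rho(t,X(t,y))=\rho_0(y)/J(t,y)$.

\subsection{Formulation of the minimum attention problem}

The following assumptions are in force throughout.
\begin{itemize}
\item[\textbf{(A.1)}] $a_0\in C^\infty(Q;\R^d)$ and $Da_0$ is bounded. The datum $\rho_0\in C^\infty_c(\R^d)$ is a probability density.
\item[\textbf{(A.2)}] The potentials $\theta\in C^\infty(Q)$ and $\varphi\in C^\infty(\R^d)$ are non-negative.
\item[\textbf{(A.3)}] The weights $\gamma$, $\nu$, $\mu$ are positive.
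\end{itemize}
The cost is $\cJ(u):=\Phi(u)+\frac12\|u\|^2$, where
\begin{align*}
\Phi(u)&:=\int_Q\theta\rho\,dx\,dt+\int_{\R^d}\varphi\,\rho(T)\,dx,\\
\|u\|^2&:=\int_Q\big(\gamma|u|^2+\nu|\partial_tu|^2+\mu|\nabla u|^2\big)\,dx\,dt .
\end{align*}
The scalar product associated with $\|\cdot\|$ is written $(u\,|\,w)$. The \emph{minimum attention problem} is to find a control that attains
\begin{equation}\label{eq:P}
\cJ^*:=\inf_{u\in U_{ad}}\cJ(u).
\end{equation}

\subsection{Overview of the main results}

\begin{theorem}\label{t:one}
Let $d=1$ and assume \textbf{(A.1)}--\textbf{(A.3)}. Then problem \eqref{eq:P} has a solution. Every solution $u$ belongs to $C^\infty(Q)$ and satisfies the optimality system formed by \eqref{eq:L} and
\begin{align*}
&q_t+v\,q_x=-\theta, && q_{|t=T}=\varphi,\\
&\gamma u-\nu u_{tt}-\mu u_{xx}=-\rho\,q_x, && u_t=0\ \text{ at } t=0 \text{ and } t=T.
\end{align*}
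\end{theorem}

Enlarging the class of controls to all of $H^1(Q)$ changes neither the minimum nor the minimisers; see Theorem \ref{t:relax}.

In higher dimension we prove two bounds. The first says that the attention needed to bring the ensemble to a point does not depend on where the point is. The second expresses that minimising sequences with bounded densities do not carry the ensemble far.

\begin{theorem}\label{t:high}
Let $d\geq2$ and assume \textbf{(A.1)}--\textbf{(A.3)}. There is a constant $C_*$, depending only on $d,T,\gamma,\nu,\mu,a_0$ and $\supp\rho_0$, with the following properties.
\begin{itemize}
\item[(i)] For all $x_*\in\R^d$ and $0<\delta<T$,
\[
\cJ^*\leq\frac{C_*}{\delta}+\delta\max_{[0,T]\times B_{C_*}}\theta+\int_0^T\theta(t,x_*)\,dt+\varphi(x_*).
\]
\item[(ii)] If the densities of some minimising sequence are bounded in $L^2(Q)$, in particular if \eqref{eq:P} has a solution, then
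\[
\cJ^*\geq\int_0^T\min_{B_R}\theta(t,\cdot)\,dt+\min_{B_R}\varphi,\qquad\text{where }R=C_*\big(1+\sqrt{\cJ^*}\big).
\]
\end{itemize}
\end{theorem}

For a distant target the two bounds are incompatible.

\begin{corollary}\label{c:non}
Let $d\geq2$, assume \textbf{(A.1)} and \textbf{(A.3)}, and fix $\alpha,\beta\geq0$ with $\alpha+\beta>0$. There is $R_*$ such that the following holds. If $|x_*|\geq R_*$ and the smooth potentials satisfy
\[
0\leq\theta(t,x)-\alpha|x-x_*|^2\leq1,\qquad 0\leq\varphi(x)-\beta|x-x_*|^2\leq1,
\]
then \eqref{eq:P} has no solution, and $\|\rho_n\|_{L^2(Q)}\to\infty$ along every minimising sequence.
\end{corollary}

\begin{remark}
Uniqueness is not asserted in Theorem \ref{t:one}. For $d\geq2$ we do not classify all the data for which a solution exists. Underactuated systems and box constraints on $u$ are not considered.
\end{remark}

Measuring $x$ and $u$ in units of $\sqrt{\mu/\nu}$ and dividing $\cJ$ by a constant, we reduce to the case
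\[
\nu=\mu=1,
\]
which is assumed in all the proofs.

\section{Theory of the one-dimensional problem}\label{s:one}

In this section $d=1$. We first minimise over all of $H^1(Q)$. We then show that a minimiser is smooth in every flow tube that satisfies a smallness condition. Finally, we sweep the line from left to right and show that the condition always holds at the boundary of the smooth region.

\subsection{The relaxed problem}

Let $u\in H^1(Q)$. For almost every $t$ the function $u(t,\cdot)$ is continuous, and $\|u(t)\|^p_{L^\infty}\leq p\int|u|^{p-1}|u_x|\,dx$ for $p\geq2$. By the Sobolev embedding, $u\in L^p(0,T;L^\infty(\R))$ for all $p<\infty$.

A \emph{trajectory} of $v=a_0+u$ is an absolutely continuous solution of $\dot x=v(t,x)$ on $[0,T]$. By Carath\'eodory's theorem, at least one trajectory passes through each point of $Q$. The trajectories that meet a given compact set form a compact subset of $C([0,T])$, which is bounded in $C^{0,\beta}$ for every $\beta<1$. The maximum and the minimum of two trajectories are trajectories. In particular, a trajectory can be \emph{truncated} between two ordered trajectories.

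Set $c(x):=\int_0^T\theta(t,x(t))\,dt+\varphi(x(T))$. We extend $\Phi$, and hence $\cJ$, to $H^1(Q)$ by
\[
\Phi(u):=\int_\R\rho_0(y)\,\min\big\{c(x)\ \big|\ x\text{ is a trajectory of }v,\ x(0)=y\big\}\,dy .
\]
The minimum is a lower semi-continuous function of $y$. A trajectory that attains it is called \emph{optimal}.

\begin{theorem}\label{t:relax}
The functional $\cJ$ has a minimiser on $H^1(Q)$. Every minimiser belongs to $U_{ad}\cap C^\infty(Q)$ and satisfies the optimality system of Theorem \ref{t:one}.
\end{theorem}

This statement implies Theorem \ref{t:one}. Its proof occupies the rest of the section.

\paragraph{Existence.}
A minimising sequence has a subsequence $u_n\rightharpoonup u$ in $H^1(Q)$. By Rellich's theorem and interpolation, $u_n\to u$ in $L^2(0,T;L^\infty_{\rm loc})$. Hence the optimal trajectories of $a_0+u_n$ issuing from $y$ are precompact, and their limit points are trajectories of $a_0+u$. Fatou's lemma gives $\Phi(u)\leq\liminf\Phi(u_n)$, so $u$ is a minimiser.

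From now on we fix an arbitrary minimiser $u$, and we set
\[
v=a_0+u,\qquad\kappa=1+v^2 .
\]

\paragraph{Flow tubes.}
The next lemma provides a substitute for the flow of $v$.

\begin{lemma}\label{l:chain}
There is a family $\cF$ of trajectories which is totally ordered, is closed under uniform limits, and contains for each $y$ an optimal trajectory $X(\cdot,y)$ issuing from $y$. The graphs of its members cover $Q$.
\end{lemma}

\begin{proof}
We have $c(\max\{x,\tilde x\})+c(\min\{x,\tilde x\})=c(x)+c(\tilde x)$. So the maximum and the minimum of two optimal trajectories are optimal. By compactness there is a largest optimal trajectory $X(\cdot,y)$ issuing from $y$, and it is non-decreasing in $y$. Let $\cF$ be a maximal totally ordered family of trajectories containing all the $X(\cdot,y)$. By maximality, $\cF$ is closed.

Suppose that no member passes through $(t_0,x_0)$. By compactness there are a largest member passing to the left of this point and a smallest member passing to its right. Truncate a trajectory through $(t_0,x_0)$ between these two. The result still passes through $(t_0,x_0)$ and is comparable with every member of $\cF$. This contradicts maximality.
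\end{proof}

Two members $x_1\leq x_2$ of $\cF$ bound a \emph{tube} $\Omega=\{(t,x)\in Q\mid x_1(t)<x<x_2(t)\}$. We write
\[
\ell=x_2-x_1,\qquad\bar\ell=\ell(T)+\int_0^T\ell\,dt .
\]
All tubes below lie in a fixed bounded subset of $Q$. Constants may depend on this subset, on the data and on $u$.

\begin{lemma}\label{l:tube}
If $w\in H^1(Q)$ vanishes outside the tube $\Omega$, then $|(u\,|\,w)|\leq C\big(\ell(0)\,\bar\ell\,\big)^{1/2}\|w\|$.
\end{lemma}

\begin{proof}
Let $s\in\R$. The members of $\cF$ that are $\leq x_1$ or $\geq x_2$ are also trajectories of $v+sw$. Any other $X(\cdot,y)$ lies between $x_1$ and $x_2$. We replace it by a trajectory of $v+sw$ issuing from $y$, truncated between $x_1$ and $x_2$. This changes its cost by at most $C\bar\ell$, and the mass of the points $y$ concerned is at most $C\ell(0)$. Therefore
\[
0\leq\cJ(u+sw)-\cJ(u)\leq C\ell(0)\bar\ell+s\,(u\,|\,w)+\tfrac12s^2\|w\|^2\qquad\text{for all }s\in\R,
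\]
which gives the claim.
\end{proof}

\subsection{Regularity in thin tubes}

For a tube with $\ell>0$ on $[0,T]$ we define
\[
E(\Omega):=\int_\Omega\big(1+v^2+|Dv|^2\big)\,dx\,dt,\qquad\Lambda(\Omega):=\ell(0)\,\bar\ell\int_0^T\frac{dt}{\ell}.
\]
If $u$ is smooth near the graph of $X(\cdot,y)$, then no other trajectory meets this graph, and near it $X$ is the usual flow, with $J=\partial_yX>0$. The optimality system along this flow line reads
\begin{equation}\label{eq:EL}
(\Delta_{t,x}u-\gamma u)(t,X)=\frac{p}{J^2},\qquad u_t(t,X)=0\ \text{ for }t=0,T,
\end{equation}
where
\begin{equation}\label{eq:p}
p(t,y):=\rho_0(y)\Big(\varphi_x(X(T,y))\,J(T,y)+\int_t^T\theta_x(s,X(s,y))\,J(s,y)\,ds\Big).
\end{equation}
Indeed, $\rho\,q_x=p/J^2$ along the flow. We call an interval of initial points \emph{regular} if, for each $y$ in it, $u$ is smooth near the graph of $X(\cdot,y)$ and \eqref{eq:EL} holds.

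\begin{prop}\label{p:eps}
There is $\eps_0>0$ with the following property. Let $\Omega$ be a tube with $\ell>0$ on $[0,T]$ and $E(\Omega),\Lambda(\Omega)\leq\eps_0$. Then distinct members of $\cF$ between $x_1$ and $x_2$, these two included, never meet, and the interval $(x_1(0),x_2(0))$ is regular.
\end{prop}

We first show that the flow line through the middle of such a tube stays near the middle.

\begin{lemma}\label{l:mid}
For each $\eta\in(0,1/6]$ there is $\eps>0$ such that the following holds. If $\ell>0$ on $[0,T]$, if $E(\Omega),\Lambda(\Omega)\leq\eps$, and if $x_m\in\cF$ issues from $\frac12(x_1(0)+x_2(0))$, then
\[
\Big|\frac{x_m-x_1}{\ell}-\frac12\Big|\leq\eta\qquad\text{on }[0,T].
\]
\end{lemma}

\begin{proof}
Write $E=E(\Omega)\leq1$, $\Lambda=\Lambda(\Omega)$, $\ell_1=x_m-x_1$ and $\ell_2=x_2-x_m$. Suppose that there is a first time $t_*$ at which $|\ell_1/\ell-1/2|=\eta$. On $[0,t_*]$ we have $\ell_i\geq\ell/3$, and $b:=\log(\ell_1/\ell_2)$ satisfies $b(0)=0$ and $|b(t_*)|\geq4\eta$. We shall prove that
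\begin{equation}\label{eq:b}
|b(t_*)|\leq C\big(\sqrt E+\sqrt\Lambda\big),
\end{equation}
which is a contradiction for small $\eps$.

Set $n(t):=\int_{x_1(t)}^{x_2(t)}|Dv|\,dx$. Then $|\dot b|\leq3n/\ell$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:n}
\int_0^T\frac{n^2}{\ell}\,dt\leq E,\qquad\int_I\frac n\ell\,dt\leq\Big(E\int_I\frac{dt}{\ell}\Big)^{1/2}\quad\text{for every interval }I.
\end{equation}
This proves \eqref{eq:b} if $\int_0^{t_*}dt/\ell\leq2$. Otherwise, define
\[
\chi(t):=\min\Big\{1,\int_0^t\frac{ds}{\ell},\int_t^{t_*}\frac{ds}{\ell}\Big\}\quad\text{on }[0,t_*],
\]
and $\chi=0$ for $t\geq t_*$. By \eqref{eq:n}, the oscillation of $b$ is $O(\sqrt E)$ on each of the two intervals where $\dot\chi\neq0$. Hence
\begin{equation}\label{eq:chi}
-\int\dot\chi\,b\,dt=b(t_*)+O(\sqrt E),\qquad\int|\dot\chi|\,n\,dt\leq2\sqrt E .
\end{equation}

For $t\leq t_*$, let $H(t,\cdot)$ be the piecewise affine function that equals $1$ at $x_m(t)$ and vanishes outside $(x_1(t),x_2(t))$. Let $\bar v(t,\cdot)$ be the piecewise affine interpolant of $v(t,\cdot)$ at these three points. On the two halves of the tube, $H_x$ equals $1/\ell_1$ and $-1/\ell_2$ respectively. Moreover $H_t=-\bar vH_x$ and $|v-\bar v|\leq n$. We use the test function
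\[
w:=\chi H/\kappa .
\]
It satisfies $|w|\leq1$ and $|Dw|\leq C(1+n)/\ell+|Dv|$. Thus $\|w\|^2\leq C\int_0^Tdt/\ell+CE$ by \eqref{eq:n}, and Lemma \ref{l:tube} gives
\begin{equation}\label{eq:uw}
|(u\,|\,w)|\leq C\big(\sqrt E+\sqrt\Lambda\big).
\end{equation}
Since $w$ vanishes at $t=0$ and $t=T$, we have $(u\,|\,w)=\int Dv\cdot Dw+\int(\gamma u+\Delta_{t,x}a_0)w$. The last integral is $O(E)$. So is the part of the first integral in which $1/\kappa$ is differentiated. The part containing $\dot\chi$ is $O(\sqrt E)$ by \eqref{eq:chi}. We are left with
\[
(u\,|\,w)=\int_\Omega\chi\,H_x\,\frac{v_x-\bar v\,v_t}{\kappa}\,dx\,dt+O(\sqrt E).
\]
With $g:=\frac12\log\kappa$, we have the identity
\[
\frac{v_x-\bar v\,v_t}{\kappa}=v_x-(g_t+\bar v\,g_x)+(v-\bar v)\,\frac{v_t-v\,v_x}{\kappa}.
\]
Let $g_i(t)$ be the mean of $g(t,\cdot)$ over the section of the $i$-th half of the tube. The means of the three terms on the right over this section are $\dot\ell_i/\ell_i$, $-\dot g_i$ and $O(n^2/\ell)$. For the second term this is the chain rule when $g$ is smooth, and it extends to $g\in H^1_{\rm loc}$ by density. Since $|g_1-g_2|\leq n$, we obtain from \eqref{eq:n} and \eqref{eq:chi}
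\[
(u\,|\,w)=\int\chi\,\frac{d}{dt}\big(b-g_1+g_2\big)\,dt+O(\sqrt E)=b(t_*)+O(\sqrt E).
\]
Together with \eqref{eq:uw}, this proves \eqref{eq:b}.
\end{proof}

We also need the criterion of Morrey and Campanato, see \cite[Chapter III]{Gia}. Let $u$ be an $H^1$ function of two variables. Suppose that, in every small disc of radius $r$, the harmonic function $h$ with the boundary values of $u$ satisfies $\|D(u-h)\|_{L^2}\leq Cr^\alpha$. Then $u$ is locally $C^{0,\alpha}$ if $0<\alpha<1$, and locally $C^{1,\alpha-1}$ if $1<\alpha<2$.

\begin{proof}[Proof of Proposition \ref{p:eps}]
\emph{Step 1: the flow is H\"older continuous.} Set $\beta=0.95$. Choose $\eta\in(0,1/6]$ with $\frac12+\eta\leq(\frac12-\eta)^\beta$, and let $\eps_0$ be the corresponding $\eps$ of Lemma \ref{l:mid}. Each half $\Omega'$ of $\Omega$ satisfies $E(\Omega')\leq E(\Omega)$ and
\[
\Lambda(\Omega')\leq\frac12\cdot\frac{1/2+\eta}{1/2-\eta}\,\Lambda(\Omega)\leq\Lambda(\Omega).
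\]
The lemma can therefore be iterated. After $k$ steps, $\Omega$ is divided into $2^k$ tubes whose widths lie between $(\frac12-\eta)^k\ell(t)$ and $(\frac12+\eta)^k\ell(t)$.

Let $x,\tilde x\in\cF$ lie between $x_1$ and $x_2$. If $|x(s)-\tilde x(s)|<(\frac12-\eta)^k\min\ell$ at some time $s$, then, since $\cF$ is ordered, $x$ and $\tilde x$ stay in the closure of two adjacent tubes of step $k$. It follows that
\begin{equation}\label{eq:hold}
|x(t)-\tilde x(t)|\leq C|x(s)-\tilde x(s)|^\beta\qquad\text{for all }s,t\in[0,T].
\end{equation}
In particular, distinct members never meet. In the rest of this proof, constants may depend on $\Omega$ and on a compact subset of $\Omega$ in which we work.

\emph{Step 2: $u$ is H\"older continuous.} Extend $u$ by even reflection across $t=0$ and $t=T$. The quantity $\|D(u-h)\|_{L^2}$ increases with the disc. It thus suffices to consider discs that are contained in $Q$ or centred on $\partial Q$; in the second case $h$ is even. Take such a disc, with centre $(t_0,x_0)$ and small radius $r$. Let $w$ be equal to $h-u$ on its intersection with $Q$, and to zero elsewhere.

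Trajectories are uniformly $C^{0,\beta}$ in time. So the support of $w$ lies between the members of $\cF$ through the points $(t_0,x_0\pm Cr^\beta)$. By \eqref{eq:hold}, they bound a tube of width at most $Cr^{\beta^2}\leq Cr^{0.9}$. Lemma \ref{l:tube} and Poincar\'e's inequality give
\[
\|Dw\|_{L^2}^2=-(u\,|\,w)+\gamma\int_Q uw\leq Cr^{0.9}\|Dw\|_{L^2}.
\]
Hence $u\in C^{0,0.9}_{\rm loc}(\Omega)$.

\emph{Step 3: $Du$ is H\"older continuous.} Now $v$ is locally bounded, and $|w|\leq Cr^{0.9}$ by the maximum principle. The curves $X(\cdot,y)$ that meet the disc are within $Cr$ of $x_0$ at time $t_0$. By \eqref{eq:hold}, their initial points lie in an interval of length $Cr^\beta$.

We replace each of these curves by a trajectory of $v+w$. It follows $X(\cdot,y)$ until $t_-=\max\{t_0-r,0\}$, then any integral curve of $v+w$ until $t_+=\min\{t_0+r,T\}$, and then a member of $\cF$. On $[t_-,t_+]$ the old and the new curve stay within $Cr$ of $x_0$. Their velocities therefore differ by at most $Cr^{0.9}$, and their positions by at most $Cr^{1.9}$. At later times the positions differ by at most $Cr^{1.9\beta}$, by \eqref{eq:hold}. Thus $\Phi(u+w)-\Phi(u)\leq Cr^{2.9\beta}\leq Cr^{5/2}$, and
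\[
0\leq\cJ(u+w)-\cJ(u)\leq Cr^{5/2}-\frac12\|Dw\|^2_{L^2}+\frac\gamma2\int_Q(2uw+w^2).
\]
The last term is $O(r^{2.9})$. Hence $\|Dw\|_{L^2}\leq Cr^{5/4}$, and $u\in C^{1,1/4}_{\rm loc}(\Omega)$.

\emph{Step 4: smoothness.} In $\Omega$, the members of $\cF$ are now the lines of a $C^1$ flow. Let $w\in C^\infty_c(\Omega)$. We bound $\Phi(u+sw)$ from above by using the flow of $v+sw$ in $\Omega$ and the curves $X(\cdot,y)$ outside. This bound is differentiable in $s$ and exact at $s=0$, where its derivative is $\int_\Omega\rho\,q_xw$. By minimality, $(u\,|\,w)=-\int_\Omega\rho\,q_xw$, which is the weak form of \eqref{eq:EL}.

If $u\in C^{k,1/4}_{\rm loc}(\Omega)$ with $k\geq1$, then $p/J^2$ is $C^{k-1,1/4}_{\rm loc}$ as a function of $(t,x)$. Schauder's estimates for the Neumann problem give $u\in C^{k+1,1/4}_{\rm loc}(\Omega)$. By induction, $u\in C^\infty(\Omega)$.
\end{proof}

\subsection{An estimate across the flow lines}

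The quantity $E$ is small for every thin tube. For $\Lambda$ this is not automatic, because the flow could pinch the tube at an intermediate time. The next result excludes this at the boundary of a regular interval.

\begin{prop}\label{p:across}
Let $[y_0,y_*)$ be a bounded regular interval, and let $\Gamma=\lim_{y\uparrow y_*}X(\cdot,y)$. The tube $\Omega_y$ between $X(\cdot,y)$ and $\Gamma$ satisfies
\[
\Lambda(\Omega_y)\leq C(y_*-y)^{1/4}\qquad\text{for all }y\in[y_0,y_*).
\]
\end{prop}

The proof is guided by the case without $\partial_tu$ in the cost, where $\sqrt J$ solves a linear second-order equation in time \cite{Len,GNV}. Up to a shift of the potential, the function $\sqrt J\,f$ below plays the role of the solution of that equation which vanishes at $t=0$. The point is that the momentum $p$ cancels from its derivative with respect to $y$.

\begin{proof}
All functions are evaluated along the flow and regarded as functions of $(t,y)$. A dot denotes $\partial_t$ at fixed $y$, and a prime denotes $\partial_y$. The subscripts $0$ and $T$ denote values at these times. Integrals without limits are in time, over $[0,T]$ unless otherwise stated. Set
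\[
j:=\frac{J}{\sqrt\kappa},\qquad e(y):=1+\int\big(1+v^2+|Dv|^2\big)J .
\]
Since $J\,dy=dx$, we have $e\in L^1(y_0,y_*)$. From $\dot J=v_xJ$ and $J_0=1$ we get $J\leq e$. Also $\int J\leq e$ and $j_0=\kappa_0^{-1/2}\leq1$.

We shall use the following inequality, valid for every $C^1$ function $g\geq0$ on $[0,t]$:
\begin{equation}\label{eq:star}
\int_0^tJ^2|Dv|\,g\leq2e\int_0^tJg+g(0)+\int_0^tJ^2|\dot g| .
\end{equation}
Indeed, if $M$ is the left-hand side, then $\max J^2g\leq g(0)+2M+\int_0^tJ^2|\dot g|$, while the Cauchy--Schwarz inequality gives
\[
M\leq\big(\max J^2g\big)^{1/2}\Big(e\int_0^tJg\Big)^{1/2}\leq\frac14\max J^2g+e\int_0^tJg .
\]

\emph{Step 1: the optimality system in Lagrangian form.} Let $\omega=\arctan v$. Then
\[
\frac{d}{dt}\log j=\frac{v_x-v\,v_t}{\kappa}=\omega_x-v\,\omega_t .
\]
We differentiate this in $y$ and add $\frac{d}{dt}(J\omega_t)=J(v_x\omega_t+\omega_{tt}+v\,\omega_{tx})$. Using $\Delta_{t,x}\omega=\kappa^{-1}\Delta_{t,x}v-2v\kappa^{-2}|Dv|^2$ and \eqref{eq:EL}, we find
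\[
\frac{d}{dt}\big((\log j)'+J\omega_t\big)=J\,\Delta_{t,x}\omega=\frac{p}{\kappa J}+O\big((1+v^2+|Dv|^2)J\big).
\]
At $t=0$ and $t=T$ the Neumann condition gives $\omega_t=\partial_ta_0/\kappa=O(1)$. Define
\[
\xi(t):=(\log j_0)'+\int_0^t\frac{p}{\kappa J}\,ds .
\]
Integrating in time, and using $|(\log\kappa)'|\leq J|Dv|$, we obtain
\begin{equation}\label{eq:xi}
\begin{gathered}
(\log j_T)'=\xi(T)+O(e),\\
(\log J)'=\xi+O(e+J|Dv|),\qquad(\log\kappa J)'=\xi+O(e+J|Dv|).
\end{gathered}
\end{equation}
Moreover, by \eqref{eq:p},
\begin{equation}\label{eq:pb}
|\dot p|\leq CJ,\qquad|p(t)|\leq C\Big(J_T+\int_t^TJ\Big).
\end{equation}

\emph{Step 2: the cancellation.} Let $\lambda(y):=\exp\big(C_1\int_y^{y_*}e\big)$, with $C_1>0$ to be chosen. This function is bounded and at least $1$. For each $y$, let $(f,\sigma)$ solve
\[
\dot f=\frac{\sigma}{\kappa J},\qquad\dot\sigma=\lambda Jf,\qquad f(0)=0,\quad\sigma(0)=1 .
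\]
We claim that, for a suitable $C_1$ and all $t\in[0,T]$,
\begin{equation}\label{eq:key}
f'(t)+\tfrac12\big(\xi(0)+\xi(t)\big)f(t)\leq C\big(e\,f(t)+\sigma(t)\big).
\end{equation}
Fix $t$. In this step, integrals are over $[0,t]$. Let $(\tilde f,\tilde\sigma)$ solve the backward problem
\[
\dot{\tilde f}=-\frac{\tilde\sigma}{\kappa J},\qquad\dot{\tilde\sigma}=-\lambda J\tilde f,\qquad\tilde f(t)=0,\quad\tilde\sigma(t)=1 .
\]
The four functions are non-negative on $[0,t]$, and $f\tilde\sigma+\sigma\tilde f$ is constant and equal to $f(t)$. Set
\[
A:=\frac{\sigma\tilde\sigma}{\kappa J},\qquad B:=\lambda Jf\tilde f,\qquad W:=f\tilde\sigma-\sigma\tilde f .
\]
Then $|W|\leq f(t)$, $W(0)=-f(t)$, $W(t)=f(t)$, and
\begin{equation}\label{eq:W}
\dot W=2(A-B),\qquad(f\tilde f)^{\displaystyle\cdot}=-\frac{W}{\kappa J},\qquad(\sigma\tilde\sigma)^{\displaystyle\cdot}=\lambda JW .
\end{equation}
In particular, $\int A=f(t)+\int B$. Integrating the time derivative of $f'\tilde\sigma+\sigma'\tilde f$, and then using \eqref{eq:xi}, we get
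\begin{align*}
f'(t)&=\int\Big(-(\log\kappa J)'A+(\log\lambda J)'B\Big)\\
&\leq-\int\xi\,(A-B)+C\int(e+J|Dv|)(A+B)-C_1e\int B .
\end{align*}
By \eqref{eq:W}, two integrations by parts give
\[
-\int\xi\,(A-B)=-\tfrac12\big(\xi(0)+\xi(t)\big)f(t)+\frac12\int\dot p\,f\tilde f .
\]
The last term is at most $C\int B$ by \eqref{eq:pb}. Next, the inequality $J|Dv|\leq e+J^2|Dv|^2/e$ and \eqref{eq:W} yield
\[
\int J|Dv|\,A\leq e\int A+\max\sigma\tilde\sigma\leq e\int A+\sigma(t)+\lambda e\,f(t).
\]
Finally, \eqref{eq:star} with $g=f\tilde f$ gives
\[
\int J|Dv|\,B\leq2e\int B+\lambda e\,f(t).
\]
Altogether, the left-hand side of \eqref{eq:key} is at most
\[
C_0\big(\lambda e\,f(t)+\sigma(t)\big)+(C_0-C_1)\,e\int B,
\]
where $C_0$ does not depend on $C_1$. The choice $C_1=C_0$ proves \eqref{eq:key}.

\emph{Step 3: a bounded quantity.} Define
\[
Z(y):=j_0\Big(j_Tf_T^2+\int Jf^2\Big).
\]
Recall that $(\log j_0)'=\xi(0)$. When we differentiate $Z$ and apply \eqref{eq:xi} and \eqref{eq:key}, all terms containing $\xi$ cancel. Since $\sigma\leq\sigma_T$, there remains
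\[
Z'\leq CeZ+Cj_0\sigma_T\Big(j_Tf_T+\int Jf\Big)+Cj_0\int J^2|Dv|f^2 .
\]
By \eqref{eq:star}, the last integral is at most $2e\int Jf^2+2\sigma_T\int Jf$. Furthermore,
\[
j_Tf_T+\int Jf\leq2\sqrt{eZ/j_0},\qquad\sigma_T=1+\lambda\int Jf\leq C\big(1+\sqrt{eZ/j_0}\big).
\]
Hence $Z'\leq Ce(1+Z)$. By Gr\"onwall's lemma, $Z$ is bounded on $[y_0,y_*)$.

\emph{Step 4: bounds on the Jacobian.} Let $N(y):=\int|p|/(\kappa J)$, so that $|\xi-(\log j_0)'|\leq N$. Since $\sigma\geq1$, we have $\int_0^tds/(\kappa J)\leq f(t)$. By \eqref{eq:pb}, Fubini's theorem and the bound on $Z$,
\[
N\leq C\Big(J_Tf_T+\int Jf\Big)\leq C\Big(\frac{J_T\sqrt{\kappa_T}+e}{j_0}\Big)^{1/2}\leq C\big(J_T\sqrt{\kappa_T}+e+\sqrt{\kappa_0}\big).
\]
The traces of $v$ at $t=0$ and $t=T$ belong to $H^{1/2}_{\rm loc}\subset L^4_{\rm loc}$. As $J_T\,dy=dx$, the functions $J_T\sqrt{\kappa_T}$ and $\sqrt{\kappa_0}$ are integrable on $(y_0,y_*)$. Thus $N$ is integrable.

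Set $P:=j_0^{-1}\int J$ and $S:=j_0\int J^{-1}$. We use \eqref{eq:xi}, then \eqref{eq:star} with $g=1$, and the bound $\int|Dv|\leq(e\int J^{-1})^{1/2}$. This gives
\[
\big(\log(j_T/j_0)\big)'\leq N+Ce,\qquad P'\leq C(N+e)P+C\sqrt{\kappa_0},\qquad S'\leq C(N+e)(S+1).
\]
By Gr\"onwall's lemma, on $[y_0,y_*)$ we have
\begin{equation}\label{eq:Jb}
j_T\leq C,\qquad\int J\leq C,\qquad\int J^{-1}\leq C\sqrt{\kappa_0}.
\end{equation}

Now let $h=y_*-y$. The width of $\Omega_y$ is $\ell(t)=\int_y^{y_*}J(t,z)\,dz>0$, and $\ell(0)=h$. By \eqref{eq:Jb}, $\int\ell\leq Ch$ and
\[
\ell(T)\leq\Big(\int_y^{y_*}j_T\,dz\Big)^{1/2}\Big(\int_y^{y_*}J_T\sqrt{\kappa_T}\,dz\Big)^{1/2}\leq Ch^{1/2}.
\]
Since $h^2/\ell\leq\int_y^{y_*}J^{-1}dz$ and $\sqrt{\kappa_0}\in L^4(y_0,y_*)$, we also have
\[
h\int\frac{dt}{\ell}\leq\frac Ch\int_y^{y_*}\sqrt{\kappa_0}\,dz\leq Ch^{-1/4}.
\]
Hence $\Lambda(\Omega_y)\leq Ch^{1/4}$.
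\end{proof}

\subsection{Smoothness of optimal controls}

\begin{proof}[Proof of Theorem \ref{t:relax}]
Choose $M$ such that all trajectories issuing from $\supp\rho_0$ stay in $\{|x|<M\}$. Variations of $u$ supported in $\{|x|>M\}$ do not increase $\Phi$. So, in that region, $u$ solves $\gamma u-\Delta_{t,x}u=0$ with the Neumann condition. It is smooth there, and $u$ and $Du$ are bounded on $\{|x|\geq M+1\}$. In particular, $(-\infty,b)$ is regular for some $b$.

Let $y_*$ be the supremum of all such $b$, and suppose that $y_*<\infty$. The limit $\Gamma=\lim_{y\uparrow y_*}X(\cdot,y)$ belongs to $\cF$. We work in a bounded neighbourhood of its graph. Since $E(\Omega_y)\to0$ as $y\uparrow y_*$, Proposition \ref{p:across} provides $y<y_*$ with $E(\Omega_y),\Lambda(\Omega_y)<\eps_0$.

Because $\cF$ is ordered and covers $Q$, the pointwise infimum of the members $x_2\geq\Gamma$ with $x_2\neq\Gamma$ is $\Gamma$. By equicontinuity, such members come uniformly close to $\Gamma$. The width of $\Omega_y$ has a positive minimum. We can therefore choose $x_2$ so that the tube between $X(\cdot,y)$ and $x_2$ still satisfies the hypotheses of Proposition \ref{p:eps}. Then $\Gamma$ and $x_2$ do not meet, so $x_2(0)>y_*$, and $(y,x_2(0))$ is regular. This contradicts the definition of $y_*$.

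Thus $\R$ is regular. Every member of $\cF$ is then one of the curves $X(\cdot,y)$, and these curves cover $Q$. Hence $u\in C^\infty(Q)$ and \eqref{eq:EL} holds everywhere. By the first paragraph, $u\in U_{ad}$.
\end{proof}

\section{Analysis of the problem in higher dimension}\label{s:high}

In this section $d\geq2$. Unless otherwise stated, constants depend only on the quantities listed in Theorem \ref{t:high}. In particular, they do not depend on $\theta$ and $\varphi$.

\subsection{Decoupling the ensemble from the control}

For $d\geq2$ the graph of a trajectory has zero $H^1$ capacity in $Q$. Once the mass has been gathered near finitely many trajectories, the control can thus be changed freely away from them. The next proposition estimates the price of this operation. It is important that the price does not depend on the speed of the particles.

\begin{prop}\label{p:dec}
Let $u\in C^\infty_c(Q;\R^d)$, and let $X$ and $J$ be the flow of $v=a_0+u$ and its Jacobian. Let $w\in U_{ad}$ have compact support, and let $c\geq0$ be integrable on $\R^d$. Suppose that, for each $y\in\supp\rho_0$ whose trajectory meets $\supp w$, there is an interval $[s,s+\delta]\subset[0,T]$, with $\delta>0$, such that the trajectory does not meet $\supp w$ during $[0,s+\delta]$ and
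\begin{equation}\label{eq:win}
\int_s^{s+\delta}|Dv|(t,X(t,y))\,dt\leq1,\qquad\frac{J(s,y)}{\delta}\leq c(y).
\end{equation}
Then, with a constant $C$ depending only on $d$,
\[
\cJ^*\leq\Phi(u)+\frac12\|u-w\|^2+C\int_{\R^d}c\,dy .
\]
\end{prop}

The proof uses a model field, which is constructed in the appendix. The last estimate in \eqref{eq:model} is what removes the dependence on the speed.

\begin{lemma}\label{l:model}
For each $\eta\in(0,1)$ there are a compact set $K$ and a finite set $P$ in the interior of $B_1$, with $|B_1\setminus K|\leq\eta$, which have the following property. For every $r>0$ there is a Lipschitz vector field $\Xi(t,z)$, with compact support in the interior of $[0,1]\times B_1$, whose time-one map sends $K$ into the $r$-neighbourhood of $P$, and such that
\begin{equation}\label{eq:model}
\|\Xi\|^2_{H^1([0,1]\times B_1)}\leq C_d,\qquad\|\partial_{z_1}\Xi\|^2_{L^2([0,1]\times B_1)}\leq\eta .
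\end{equation}
The constant $C_d$ depends only on $d$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{p:dec}]
In this proof $C$ depends only on $d$. The symbols $O(\cdot)$ may depend on $u$, $w$, $c$, the data and the interval considered, but never on $r$. Let $S$ be the compact set of those $y\in\supp\rho_0$ whose trajectory meets $\supp w$, and let $V$ bound $|v|$ along these trajectories. Fix $\eta\in(0,1)$ with $V^2\eta\leq1$, and take $K$, $P$, $\Xi$ from Lemma \ref{l:model}. The number $r$ will be chosen last.

\emph{Step 1: one cell.} Let $y\in S$, with interval $[s,s+\delta]$, and put $x=X(s,y)$. Choose a rotation $\mathcal R$ with $v(s,x)=|v(s,x)|\,\mathcal Re_1$. Denote by $X_{s,t}$ the flow from time $s$ to time $t$. For $\eps>0$ define
\[
\Psi(t,z):=X_{s,t}(x+\eps\mathcal Rz),\qquad t\in[0,T],\ z\in B_1 .
\]
We call $\mathcal C:=\Psi(0,B_1)$ a \emph{cell}, and the union of the graphs of its trajectories its \emph{tube}. Define $\zeta$ by
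\[
\zeta(t,\Psi(t,z)):=\frac1\delta\,\nabla_z\Psi(t,z)\,\Xi\Big(\frac{t-s}{\delta},z\Big),\qquad t\in[s,s+\delta],\ z\in B_1,
\]
and by zero elsewhere. Along the trajectories of $v+\zeta$, the coordinate $z$ follows the flow of $\Xi$.

Let $F(t)=\nabla X_{s,t}(x)$. By \eqref{eq:win}, $|F|+|F^{-1}|\leq C$ on $[s,s+\delta]$. Along the trajectory of $y$ we have $\frac{d}{dt}(F^{-1}v)=F^{-1}\partial_tv$. Hence, again by \eqref{eq:win},
\[
\big|\mathcal R^{-1}F^{-1}v-|v(s,x)|\,e_1\big|\leq C\qquad\text{on }[s,s+\delta].
\]
Up to errors $O(\eps)(|\Xi|+|D\Xi|)$, the chain rule gives
\[
\nabla\zeta=\frac1\delta F\mathcal R\,(\nabla_z\Xi)\,\mathcal R^{-1}F^{-1},\qquad\partial_t\zeta=-(\nabla\zeta)\,v .
\]
Therefore
\[
|D\zeta|\leq\frac C\delta\big(|\nabla_z\Xi|+V|\partial_{z_1}\Xi|\big)+O(\eps)\big(|\Xi|+|D\Xi|\big).
\]
By \eqref{eq:model}, $\|D\zeta\|_{L^2}^2\leq C\eps^d/\delta+O(\eps^{d+2})$ and $\|\zeta\|^2_{L^2}=O(\eps^{d+2})$. On the other hand, $|\mathcal C|\sim|B_1|\eps^d/J(s,y)$ as $\eps\to0$, and the cells shrink to $y$ with bounded eccentricity. If $y$ is a Lebesgue point of $c$, we conclude that for all small $\eps$, uniformly in $r$,
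\begin{equation}\label{eq:cell}
\|\zeta\|^2\leq C\int_{\mathcal C}c,\qquad\|\zeta\|_{L^2}^2\leq\eta^2|\mathcal C| .
\end{equation}
For small $\eps$ we also have three further properties. The sections of the tube have diameter at most $\eta$. The tube does not meet $\supp w$ up to time $s+\delta$. Finally, $|\mathcal C\setminus\Psi(0,K)|\leq C\eta|\mathcal C|$.

\emph{Step 2: the competitor.} By Vitali's covering theorem for regular families of closed sets \cite[Chapter IV]{Saks}, finitely many disjoint cells $\mathcal C_i$ with these properties cover $S$ up to a set of measure $\eta$. Their tubes are disjoint. Let $\Psi_i$ and $\zeta_i$ be the corresponding maps and fields.

Since $d\geq2$, there are Lipschitz functions on $\R^d$ with values in $[0,1]$, equal to $1$ near the origin, and with arbitrarily small $H^1$ norm. Translate such a function along each of the finitely many curves $t\mapsto\Psi_i(t,z)$, $z\in P$, and take the maximum. We obtain a Lipschitz function $\chi$ with $\|\chi\|_{H^1(Q)}\leq\eta$ which equals $1$ near these curves. Now choose $r$ so small that $\chi(t,\Psi_i(t,z))=1$ whenever $z$ is within $r$ of $P$. Set
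\[
\hat u:=u-w+\chi w+\sum_i\zeta_i\ \in U_{ad}.
\]

Under the control $\hat u$, a particle issuing from $\Psi_i(0,K)$ follows $v$ until the interval of its cell begins. During that interval its coordinate $z$ is brought within $r$ of $P$. Afterwards it moves in a region where $\hat u=u$. It thus stays in its tube, within $\eta$ of its original trajectory. The particles of $\supp\rho_0$ that lie neither in $S$ nor in a cell keep their trajectories. The remaining particles have mass $O(\eta)$. They stay in a bounded set independent of $\eta$, because $\hat u$ vanishes outside such a set. Hence $\Phi(\hat u)\leq\Phi(u)+O(\eta)$.

Finally, $\|\chi w\|=O(\eta)$, and the fields $w,\zeta_1,\zeta_2,\dots$ have disjoint supports. By \eqref{eq:cell},
\[
\Big(u\,\Big|\,\sum_i\zeta_i\Big)=\int_Q(\gamma u-\Delta_{t,x}u)\cdot\sum_i\zeta_i=O(\eta).
\]
Thus $\|\hat u\|^2\leq\|u-w\|^2+C\int c+O(\eta)$. We conclude by letting $\eta\to0$.
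\end{proof}

\subsection{A speed limit for minimising sequences}

Fix $K_0\geq1$ with $|a_0|\leq K_0\langle x\rangle$ and $|Da_0|\leq K_0$. Let $\lambda\geq\max_{\supp\rho_0}\langle x\rangle$ be a parameter; the constants below do not depend on it. We introduce the moving barrier
\[
\psi(t,x):=e^{-K_0t}\,\frac{\langle x\rangle}{\lambda}-3t .
\]
Then $\psi(0,\cdot)\leq1$ on $\supp\rho_0$. On $\{\psi\leq3\}$ we have $\langle x\rangle\leq C\lambda$ and $|D\psi|\leq C$.

For a control $u$ we write $m:=|u|/\lambda$. Along every trajectory of $a_0+u$,
\begin{equation}\label{eq:psi}
\frac{d\psi}{dt}\leq m-3 .
\end{equation}
If $u$ is smooth, then as long as the trajectory stays in $\{\psi\leq3\}$ we have $|v|\leq C\lambda(1+m)$, and hence
\begin{equation}\label{eq:slow}
\Big|\frac{d\psi}{dt}\Big|\leq C(1+m),\qquad\Big|\frac{d}{dt}\log(1+m)\Big|\leq C|Du| .
\end{equation}

\begin{prop}\label{p:speed}
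There is a constant $C_2$ such that, for $\lambda=C_2(1+\sqrt{\cJ^*})$, every minimising sequence $(u_n)_n\subset U_{ad}$ satisfies
\[
\lim_{n\to\infty}\int_{\{\psi>2\}}\big(|u_n|-2\lambda\big)_+^2\,dx\,dt=0 .
\]
\end{prop}

For $u\in C^\infty_c(Q;\R^d)$ and $1\leq h\leq2$, set
\[
F_h:=\{\psi>h,\ m>h\},\qquad M(h):=\int_{F_h}m^2,\qquad Y(h):=\frac{1}{\lambda^2}\int_{F_h}\big(|u|^2+|Du|^2\big).
\]
Note that $M(h)\leq Y(h)$. The proposition rests on an inequality of Caccioppoli type.

\begin{lemma}\label{l:cacc}
If $u\in C_c^\infty(Q;\R^d)$ and $1\leq h<h+4\sigma\leq2$, then
\[
Y(h+4\sigma)\leq C\sigma^{-3}\Big(\sqrt{M(h)Y(h)}+\cJ(u)-\cJ^*\Big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: truncation.} Let $\chi$ be a Lipschitz function of $\psi$ with values in $[0,1]$. We take it equal to $0$ for $\psi\leq h+3\sigma$ and to $1$ for $\psi\geq h+4\sigma$, with $|D\chi|\leq C/\sigma$. Put
\[
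b:=\Big(1-\frac{h+3\sigma}{m}\Big)_+,\qquad w:=\chi^2b\,u .
\]
The field $(1-b)u$ is the projection of $u$ onto a ball, and $|D((1-b)u)|\leq(1-b)|Du|$. Therefore $|u-w|\leq|u|$ and $|D(u-w)|\leq(1-\chi^2b)|Du|+2\chi b\,|D\chi||u|$. By convexity of the square,
\[
|D(u-w)|^2\leq(1-\chi^2b)|Du|^2+4b\,|D\chi|^2|u|^2 .
\]
On $F_{h+4\sigma}$ we have $\chi^2b\geq\sigma/2$. Hence
\begin{equation}\label{eq:gain}
\|u\|^2-\|u-w\|^2\geq\frac\sigma2\int_{F_{h+4\sigma}}|Du|^2-C\sigma^{-2}\lambda^2M(h).
\end{equation}

\emph{Step 2: choice of the intervals.} Let $y\in\supp\rho_0$ have a trajectory that meets $\supp w$. Let $t_1$ be the first time at which $\psi=h+2\sigma$ on it. The trajectory does not meet $\supp w$ during $[0,t_1]$. Set
\[
G:=\frac L\sigma\big(1+m+|Du|\big),
\]
where $L$ is a large constant. By \eqref{eq:psi}, $\int_0^{t_1}G\,dt\geq1$ along the trajectory. So we can divide $[0,t_1]$ into intervals $I$ with $\frac12\leq\int_IG\,dt\leq1$. By \eqref{eq:slow}, we can fix $L$ so that on each $I$
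\[
\int_I|Dv|\,dt\leq1,\qquad\operatorname{osc}_I\psi\leq\frac\sigma2,\qquad\operatorname{osc}_I\log(1+m)\leq\frac14 .
\]
In particular, $J(\cdot,y)$ is comparable on $I$ to its value $J_I$ at the left end point.

Call $I$ \emph{fast} if it contains a time at which $\psi\geq h+\sigma$ and $m\geq3$. During a fast interval we have $\psi>h$ and $m>2$, so the trajectory lies in $F_h$. Moreover $\max_Im\leq2\min_Im$. Since $\psi$ rises from $h+\sigma$ to $h+2\sigma$, inequality \eqref{eq:psi} gives
\[
\sigma\leq\sum_{I\text{ fast}}|I|\max_Im .
\]
Consequently,
\[
\min_{I\text{ fast}}\frac{J_I}{|I|}\leq\frac1\sigma\sum_{I\text{ fast}}J_I\max_Im\leq\frac C\sigma\int_0^T\big(\mathbf 1_{F_h}mG\big)(t,X(t,y))\,J(t,y)\,dt=:c(y).
\]
Thus the hypothesis of Proposition \ref{p:dec} holds. By a change of variables, and since $m>1$ on $F_h$,
\[
\int_{\R^d}c\,dy\leq C\sigma^{-2}\int_{F_h}m\,(m+|Du|)\leq C\sigma^{-2}\lambda\sqrt{M(h)Y(h)} .
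\]

\emph{Step 3: comparison.} Proposition \ref{p:dec} yields
\[
\frac12\big(\|u\|^2-\|u-w\|^2\big)\leq\cJ(u)-\cJ^*+C\sigma^{-2}\lambda\sqrt{M(h)Y(h)} .
\]
We combine this with \eqref{eq:gain} and divide by $\sigma\lambda^2$. The lemma follows, because $\lambda\geq1$ and $M(h+4\sigma)\leq M(h)\leq\sqrt{M(h)Y(h)}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:speed}]
By reflection in time, mollification and cut-off, each control in $U_{ad}$ is a limit of controls in $C^\infty_c(Q;\R^d)$, both in $H^1(Q)$ and locally uniformly. The flows, and hence the costs, converge as well. So we may assume that $u_n\in C^\infty_c(Q;\R^d)$.

Let $u$ be any such control and $1\leq h<h+5\sigma\leq2$. Consider
\[
g:=\min\big\{1,(\psi-h)_+/\sigma\big\}\,(m-h)_+ .
\]
We have $\|g\|^2_{H^1(Q)}\leq C\sigma^{-2}Y(h)$, and $g\geq\sigma m/2$ on $F_{h+\sigma}$. The Sobolev inequality in $Q$, with exponent $q=2(d+1)/(d-1)$, gives
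\[
M(h+\sigma)\leq\int_{F_{h+\sigma}}m^q\leq C\sigma^{-2q}\,Y(h)^{q/2}.
\]
By Lemma \ref{l:cacc} at the level $h+\sigma$,
\[
Y(h+5\sigma)\leq C\sigma^{-3-q}\,Y(h)^{d/(d-1)}+C\sigma^{-3}\big(\cJ(u)-\cJ^*\big).
\]
Let $Y_k$ be the upper limit of $Y(2-2^{-k})$ along the sequence $(u_n)_n$. Since $\cJ(u_n)\to\cJ^*$ and $\Phi\geq0$,
\[
Y_{k+1}\leq C^{k+1}\,Y_k^{d/(d-1)},\qquad Y_0\leq C\cJ^*/\lambda^2\leq C/C_2^2 .
\]
For $C_2$ large, De Giorgi's iteration lemma \cite[Lemma 7.1]{Giu} gives $Y_k\to0$. As $Y(2)\leq Y(2-2^{-k})$ for every $k$, it follows that $Y(2)\to0$ along the sequence. This proves the claim.
\end{proof}

\subsection{Non-existence of optimal controls}

\begin{proof}[Proof of Theorem \ref{t:high}]
(i) For large $k$, let $\chi_k(t)$ be smooth with values in $[0,1]$, equal to $0$ on $[0,\delta]$ and to $1$ on $[\delta+1/k,T]$. By Gr\"onwall's lemma, the solutions of
\[
\dot x=(1-\chi_k)\,a_0-k\chi_k\,(x-x_*),\qquad x(0)\in\supp\rho_0,
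\]
stay in a ball independent of $k$. For each $t>\delta$ they converge to $x_*$ as $k\to\infty$. For $t\leq\delta$ they follow $a_0$, and thus stay in $B_{C_*}$ if $C_*$ is large enough.

Let $u_k$ be the product of $-\chi_k(t)\,(a_0+k(x-x_*))$ with a smooth spatial cut-off function equal to $1$ on the first ball. We apply Proposition \ref{p:dec} with $u=w=u_k$. For every $y$ we use the interval $[0,\delta']$, where $\delta'=\delta/(2+K_0T)$, and we take $c=\mathbf 1_{\supp\rho_0}/\delta'$. This gives $\cJ^*\leq\Phi(u_k)+C/\delta$. The claim follows as $k\to\infty$.

(ii) Let $(u_n)_n$ be a minimising sequence whose densities $\rho_n$ are bounded in $L^2(Q)$. Take $\lambda$ as in Proposition \ref{p:speed}, and write $m_n=|u_n|/\lambda$. By \eqref{eq:psi}, a trajectory that issues from $\supp\rho_0$ and leaves $\{\psi\leq3\}$ satisfies $\int_0^T\mathbf 1_{\{\psi>2\}}(m_n-2)_+\,dt\geq1$. The total mass of these trajectories is therefore at most
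\[
\int_{\{\psi>2\}}\rho_n\,(m_n-2)_+\leq\|\rho_n\|_{L^2(Q)}\,\big\|(m_n-2)_+\big\|_{L^2(\{\psi>2\})},
\]
which tends to zero. All the other trajectories stay in $B_{C\lambda}\subset B_R$. Since $\theta$ and $\varphi$ are non-negative, the lower bound follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:non}]
Here constants may also depend on $\alpha$ and $\beta$. Theorem \ref{t:high}(i) with $\delta=T/(2+|x_*|)$ gives $\cJ^*\leq C(1+|x_*|)$. Hence the radius in (ii) satisfies $R\leq C(1+|x_*|)^{1/2}$. For large $|x_*|$, the lower bound in (ii) is then at least $(\alpha T+\beta)|x_*|^2/4$, which exceeds $\cJ^*$.

So no minimising sequence has a subsequence with densities bounded in $L^2(Q)$. A solution of \eqref{eq:P} would give a constant minimising sequence with this property, and therefore does not exist.
\end{proof}

\begin{remark}
The growth of the potentials is not the cause of non-existence. Take $\theta=0$ and the bounded well $\varphi(x)=\beta\big(1-\exp(-|x-x_*|^2)\big)$, of the type suggested in \cite{BBFR}. Then $\cJ^*\leq C_*/T$ by Theorem \ref{t:high}(i), while the lower bound in (ii) tends to $\beta$ as $|x_*|\to\infty$. So the conclusion of Corollary \ref{c:non} holds for $\beta>C_*/T$ and $|x_*|$ large.
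\end{remark}

\appendix
\section{Appendix -- Construction of the model field}

\begin{proof}[Proof of Lemma \ref{l:model}]
All constants depend only on $d$.

\emph{A radial contraction.} Let $k\in\{1,d\}$ and $0<R_1<R_0<1$. Let $R(t)=\cos^2s(t)$ go from $R_0$ to $R_1$, where $s:[0,1]\to(0,\pi/2)$ is smooth, is constant near the end points, and satisfies $|\dot s|+|\ddot s|\leq C$. Then $\dot R^2\leq CR(1-R)$ and $|\ddot R|\leq C$. On $[0,1]\times\R^k$ define
\[
\Xi_k(t,z):=\dot R(t)\,\min\Big\{\frac{|z|}{R(t)},\frac{(1-|z|)_+}{1-R(t)}\Big\}\,\frac{z}{|z|}.
\]
This field is Lipschitz and vanishes for $|z|\geq1$. Its time-one map is $z\mapsto(R_1/R_0)z$ on $\{|z|\leq R_0\}$. Direct differentiation gives
\[
|\Xi_k|+|\partial_t\Xi_k|\leq C,\qquad\int_{\R^k}|\nabla\Xi_k(t,z)|^2\,dz\leq C\dot R^2\Big(\frac1R+\frac1{1-R}\Big)\leq C,
\]
uniformly in $R_0$ and $R_1$.

\emph{First half of the time interval.} Fix $\tau\in(0,1/4)$. Take $\Xi_1$ with $R_0=1-\tau$ and $R_1=\tau$, and extend it from $[-1,1]$ with period $2$. Let $\chi$ be a smooth cut-off function, supported in the interior of $B_1$ and equal to $1$ on $B_{1-\tau}$. For $t\in[0,1/2]$ set
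\[
\Xi(t,z):=\frac2n\,\chi(z)\,\Xi_1(2t,nz_2)\,e_2 .
\]
We fix $n\geq1/\tau$ so large that this field has $H^1$ norm at most $C$ and satisfies $\|\partial_{z_1}\Xi\|_{L^2}^2\leq\tau$. The set
\[
K_1:=\big\{z\in B_{1-2\tau}\ \big|\ \operatorname{dist}(nz_2,2\mathbb Z)\leq1-\tau\big\}
\]
satisfies $|B_1\setminus K_1|\leq C\tau$. Its points move by less than $1/n$, so they remain where $\chi=1$. At time $1/2$, the set $K_1$ has been mapped, with constant Jacobian $\tau/(1-\tau)$, onto a finite union $K_2$ of compact convex sets. In particular $|K_2|\leq C\tau$.

\emph{Second half of the time interval.} Choose finitely many disjoint closed balls in $K_2$, with centres $z^i$ and radii $r_i$, which cover all but a fraction $\tau$ of $K_2$. Take $\Xi_d$ with $R_0=1-\tau$ and $R_1=\min\{r,\tau\}$. For $t\in[1/2,1]$ set
\[
\Xi(t,z):=\sum_i2r_i\,\Xi_d\Big(2t-1,\frac{z-z^i}{r_i}\Big).
\]
On this time interval $|\Xi|+|\partial_t\Xi|\leq C$ and $\|\nabla\Xi\|^2_{L^2}\leq C\sum_ir_i^d\leq C\tau$.

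Let $P$ be the set of the centres $z^i$. Let $K\subset K_1$ consist of the points that at time $1/2$ lie within $(1-\tau)r_i$ of some $z^i$. These two sets do not depend on $r$. We have $|B_1\setminus K|\leq C\tau$ and $\|\partial_{z_1}\Xi\|^2_{L^2}\leq C\tau$, and the time-one map sends $K$ into the $r$-neighbourhood of $P$. It remains to choose $\tau$ with $C\tau\leq\eta$.
\end{proof}

\end{document}
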